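# The Additive Cost of Privacy in Causal Inference for Every Propensity Score Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Private estimators of the average treatment effect usually either privatise a propensity score or fit it on small parts of the data. In both cases, the guarantee pays more for privacy as the propensity model becomes richer. We show that this dependence is unnecessary. Take any class of propensity scores with overlap, and leave the covariate distribution and the bounded outcomes unrestricted. If the non-private minimax risk is $O(n^{-\gamma})$, then the $\epsilon$-differentially private minimax risk is $O(n^{-\gamma+\theta}+1/(n\epsilon))$ for every $\theta>0$, uniformly in $\epsilon$. The second term does not depend on the class and is unavoidable even in a randomised trial. The proof constructs a nearly optimal estimator of global sensitivity $O(1/n)$. It applies even to models in which no useful private propensity score exists.

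## 1 INTRODUCTION

Much of the evidence on medical and social interventions comes from records that must remain confidential. Consider a hospital that wishes to publish the effect of a drug. If the drug was assigned at random, the estimate is an average of $n$ bounded terms, and noise of order $1/(n\epsilon)$ makes it $\epsilon$-differentially private. If physicians chose whom to treat, the hospital must first learn the assignment mechanism, or *propensity score*. One patient can then influence the weight of every other patient.

Lee, Gresele, Park and Muandet [1] dealt with this by privatising twice: first a logistic propensity score, and then the inverse probability weighted (IPW) estimate. They found that the first layer of noise biases the estimate. Their analysis raises a basic question. How much of the extra error is caused by the method, and how much must any private observational study pay?

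We answer this question, at the level of minimax exponents, for all propensity models at once. The cost of confounding and the cost of privacy add, and the latter is the same as in a randomised trial.

**Related Work.** The approach of [1] was refined using covariate balancing [2] and blocking [3]. Guha and Reiter [4] and Lebeda et al. [5] avoid private nuisance models by fitting non-private ones on many disjoint folds, so their guarantees depend on what a single fold can learn. Likewise, the generic subsample-and-aggregate reduction [6] turns a non-private rate $n^{-\gamma}$ into $(n\epsilon)^{-\gamma}$, up to logarithms. It thus multiplies the whole sample size by $1/\epsilon$. Kormos and van der Vaart [7] treat local privacy, which is a different model.

Without privacy, one nuisance function may be left arbitrary. This is known for sparse logistic propensity scores [8], convex outcome classes [9] and black-box learners [10, 11]. Zeng et al. [12] prove lower bounds for discrete covariates. These works do not control sensitivity. To our knowledge, no earlier result gives an additive privacy cost relative to the minimax rate of an arbitrary propensity class.

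Our construction borrows several ideas:

- multiaccurate predictors as substitutes for the outcome regression [13, 14];
- the Q-aggregation objective [15];
- inclusion of the query point in a regression [16];
- the passage from leave-one-out bounds to high-probability bounds [17];
- enforcing low sensitivity by examining subsets of the data [18, 19].

**Contributions.** For every propensity class, we construct an estimator with sensitivity $O(1/n)$ whose bias is governed by a local complexity of that class alone (Theorem 8). Its main new component is a multiaccurate predictor that remains stable under every deletion of records. A non-private lower bound (Theorem 9) then gives our main result, which bounds the private minimax risk by the non-private one (Theorem 10). These results are information-theoretic, and the estimator is not computationally efficient.

Section 2 fixes the setting, Section 3 presents the results, Section 4 gives examples and Section 5 concludes. The longer proofs are in the appendices.

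## 2 BACKGROUND

Table 1 lists the main notation.

**Table 1: Key Quantities**

| Symbol | Description |
|---|---|
| $\epsilon$ | Privacy loss |
| $\Pi$, $\omega$ | Propensity class and overlap constant |
| $\tau$ | Average treatment effect (ATE) |
| $\mathcal R(n)$, $\mathcal R_\epsilon(n)$ | Non-private and private minimax risks |
| $w(\Pi)$ | Local complexity of $\Pi$ |
| $\mathcal D^S$ | Dataset with the records in $S$ erased |
| $\hat\tau$, $\hat\tau^\epsilon$ | Low-sensitivity estimate and its private release |

### 2.1 Propensity Score Models

The dataset $\mathcal D$ consists of $n$ independent copies of $(X,T,Y)$, with $T\in\{0,1\}$. We assume:

**(i) Consistency and boundedness:** $Y=Y_T$, with potential outcomes $Y_0,Y_1\in[-1,1]$.

**(ii) Ignorability:** $T$ is independent of $(Y_0,Y_1)$ given $X$.

**(iii) Propensity model:** $\pi(x)=\mathbb P(T=1\mid X=x)$ belongs to a known nonempty class $\Pi$ of functions with values in $[\omega,1-\omega]$.

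Let $\mathcal P(\Pi)$ be the set of all such laws. The target is $\tau=\mathbb E[Y_1-Y_0]$. For measurability we take $\Pi$ to be countable. The remark after Theorem 8 extends the guarantees to pointwise limits, which covers the usual models.

We use two measures of the size of $\Pi$. The *fat-shattering dimension* $\mathrm{fat}_u$ is the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $c_1,\dots,c_k$ with this property: every $\sigma\in\{\pm1\}^k$ admits $\pi\in\Pi$ with $\sigma_i(\pi(x_i)-c_i)\ge u$ for all $i$.

The second measure uses the Gaussian width $\mathbb E\sup_{v\in A}\Gamma^\top v$ of a set $A\subseteq\mathbb R^n$, where $\Gamma$ is standard Gaussian.

**Definition 1.** The *local complexity* $w(\mathcal F)$ of a function class is the infimum of all $W\ge1$ such that the restriction of $\mathcal F$ to any $n$ points is a union of at most $e^W$ sets, each of Gaussian width at most $W$.

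The ratio $w/n$ plays the role of a squared critical radius. The same combination of covering and width appears in [20].

### 2.2 Differential Privacy

Two datasets are neighbours if they differ in one entire record, covariates included.

**Definition 2.** An algorithm $\mathcal M$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\mathbb P(\mathcal M(\mathcal D)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in A)$ for all neighbours $\mathcal D,\mathcal D'$ and all events $A$.

**Laplace Mechanism.** The global sensitivity of a statistic is its largest change between neighbours. If this is at most $\Delta$, adding Laplace noise of scale $\Delta/\epsilon$ gives an $\epsilon$-DP release [21].

**Minimax Risk.** We write
$$\mathcal R(n)=\inf_{\hat\tau}\sup_{P\in\mathcal P(\Pi)}\mathbb E|\hat\tau-\tau|.$$
Restricting the infimum to $\epsilon$-DP estimators defines $\mathcal R_\epsilon(n)$.

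## 3 PRIVACY-PRESERVING ESTIMATION IN EVERY MODEL

We treat both arms through one functional. Let a record be $(X,T,U,V)$, with $|U|,|V|\le1$, $T\in\{0,1\}$ and $\pi=\mathbb E[T\mid X]\ge\omega$. Define
$$\mu=\frac{\mathbb E[U\mid X]}{\pi},\qquad a^*=\frac{\mathbb E[V\mid X]}{\pi},\qquad \langle f,g\rangle=\mathbb E[Tf(X)g(X)],\qquad \psi=\langle a^*,\mu\rangle .$$
Let $\|\cdot\|$ be the associated norm, so that $\mathbb Ef(X)^2\le\|f\|^2/\omega$. We assume that $a^*$ lies in a known countable class $\mathcal A$ bounded by $1/\omega$. There is no model for $\mu$. The choice $(U,V)=(TY,1)$ gives $a^*=1/\pi$ and $\psi=\mathbb EY_1$.

The augmented IPW score $\phi(a,m)=Ua(X)+Vm(X)-Ta(X)m(X)$ satisfies
$$\mathbb E\phi(a,m)=\psi-\langle a-a^*,m-\mu\rangle. \tag{1}$$

To *erase* a record is to replace it by $(x_0,0,0,0)$, for a fixed $x_0$. A superscript $S$ marks a quantity computed after erasing the records in $S$. We first build an estimator that tolerates all erasures on typical datasets. We then convert it into one with low sensitivity on all datasets.

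Fix $\theta>0$ and put $J=\lceil3/\theta\rceil$ and $W=w(\mathcal A)$. The constants $c,C>0$ depend only on $\omega$ and $J$, and may change from line to line. During the construction, $n$ exceeds such a constant. Set
$$N=\lceil\log^2n\rceil,\qquad b=\Big\lfloor\frac{n}{6JN}\Big\rfloor,\qquad \kappa=\frac1{\log n},$$
$$\lambda=\frac{n^{3/J}W}{n},\qquad \lambda_j=4^j\lambda,\qquad B_j=\frac{4^j}{\omega},\qquad B=B_{J+1}.$$
Set aside $N$ training groups, each consisting of $J$ blocks of $3b$ records. The remaining records, at least $n/2$ of them, form the evaluation set $E$.

### 3.1 A Stable Outcome Surrogate

We cannot learn $\mu$. By (1), however, it suffices to find $m$ such that $\mu-m$ is nearly orthogonal to differences of elements of $\mathcal A$.

Write $[\,\cdot\,]_B$ for clipping to $[-B,B]$, and let
$$\mathcal H=\{[(a-a')/\kappa]_B: a,a'\in\mathcal A\}.$$
Let $\mathcal C$ be the set of functions generated from $\mathcal H$ by finitely many operations
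$$g\oplus_j f=[g+f/2]_{B_j},\qquad j=1,\dots,J.$$
The *length* $\ell(f)\ge1$ is the least number of occurrences of elements of $\mathcal H$ in a formula for $f$. Note that $0\in\mathcal H$. We want $\mu-m$ to be close to one of the closed convex sets
$$\mathcal K_j=\{v:\ \langle v,f\rangle\le\tfrac14\|f\|^2+\lambda_j\ell(f)\ \text{ for all }f\in\mathcal C\}.$$

**Definition 3.** The *surrogate* of a training group is the function $m_J$ obtained as follows. Start from $m_0=0$. At stage $j$, number the records of block $j$ from $1$ to $3b$. Let $\nu$ range over finitely supported distributions on $\{g\in\mathcal C:|g|\le B_j\}$, and let $g_\nu$ be the mean of $\nu$. For $2b<t\le3b$, define
$$Q_t(\nu)=\mathbb E_{g\sim\nu}\Big[\frac1b\sum_{i\le b}\big\{T_ig(X_i)^2-2(U_i-T_im_{j-1}(X_i))g(X_i)\big\}+\lambda_j\ell(g)\Big]+\frac12\|g_\nu\|_t^2,$$
where $\|g\|_t^2=t^{-1}\sum_{i\le t}T_ig(X_i)^2$. To define $\hat g_t(x)$, replace $(X_t,T_t)$ by $(x,1)$ and take the limit of $g_\nu(x)$ along a minimising sequence. Finally, set
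$$m_j=m_{j-1}+\frac{3}{2b}\sum_{t=2b+1}^{3b}\hat g_t .$$

The limit exists because $Q_t$ is an affine function of $\nu$ plus $\frac12\|g_\nu\|_t^2$. By the parallelogram identity, all minimising sequences have the same limit $\hat g$ in $\|\cdot\|_t$, and
$$Q_t(\nu)-\inf Q_t\ge\tfrac12\|g_\nu-\hat g\|_t^2\quad\text{for every }\nu. \tag{2}$$
Moreover, on every dataset and for $1\le j\le J+1$,
$$|\mu-m_{j-1}|\le\frac1\omega+\frac32\sum_{1\le i<j}B_i\le \frac{B_j}2. \tag{3}$$

**Characterising $m_J$.** At the population level, one stage would place the residual exactly in $\mathcal K_j$. With data, each stage shrinks the squared distance to this set by a factor of order $n^{-1/J}$, up to an additive $C\lambda$. Appendix B proves the resulting bound.

**Lemma 4.** $\mathbb E\,\mathrm{dist}(\mu-m_J,\mathcal K_J)^2\le C\lambda$.

The surrogate is also stable at new covariate values, at a rate that does not involve $W$. The proof is in Appendix C.

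**Lemma 5.** With probability at least $1-Cn^{-3}$, every subset $S$ of the group satisfies
$$\|m_J-m_J^S\|^2\le \frac{C|S|\log n}{b}.$$

### 3.2 Privacy-Preserving ATE

Let $m$ be the average of the $N$ surrogates, and let $P_E$ denote averaging over $E$. Our preliminary estimator is
$$G(\mathcal D)=\sup_{a\in\mathcal A}\ \inf_{h\in\mathcal H}\ P_E\Big[\phi(a,m+h)+\frac\kappa2Th(X)^2\Big].$$
Only the value of this problem is used, so no propensity score is ever selected. We compare $G$ with the oracle $\tilde\psi=P_E\phi(a^*,m)$, which is unbiased for $\psi$ by (1). Appendix D proves the following.

**Lemma 6.** There are a constant $L=L(\omega,J)$ and a random variable $\alpha\ge0$ with $\mathbb E\alpha\le C\lambda$ such that, with probability at least $1-C/n$,
$$|G(\mathcal D^S)-\tilde\psi|\le\alpha+\frac{L|S|}{n}\quad\text{for all }S\subseteq\{1,\dots,n\}.$$

The last term has no logarithmic factor, because averaging over the $N$ groups removes it. Now define
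$$F(\mathcal D)=\min_{S}\ \max_{S'\supseteq S}\Big\{G(\mathcal D^{S'})+\frac Ln\big(2|S|-|S'|\big)\Big\}.$$

**Lemma 7.** $F$ has global sensitivity at most $2L/n$, and $\mathbb E|F-\tilde\psi|\le C\lambda$.

*Proof.* Suppose that $\mathcal D$ and $\mathcal D'$ differ at index $i$, and let $S$ be optimal for $\mathcal D$. Use $S\cup\{i\}$ for $\mathcal D'$. Erasing any superset of $S\cup\{i\}$ makes the two datasets equal, so $F(\mathcal D')\le F(\mathcal D)+2L/n$. The reverse inequality follows by symmetry.

On the event of Lemma 6, taking $S=\varnothing$ gives $F\le\tilde\psi+\alpha$, and taking $S'=S$ gives $F\ge\tilde\psi-\alpha$. The same choices show that $|F|\le\sup|G|\le C$ on every dataset. The exceptional event therefore contributes at most $C/n\le C\lambda$. ∎

**Algorithm 1: Private ATE estimation for a class $\Pi$**

1. Compute $F_1$ from the records $(X,T,TY,1)$, with $\mathcal A=\{1/\pi:\pi\in\Pi\}$.
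2. Compute $F_0$ from the records $(X,1-T,(1-T)Y,1)$, with $\mathcal A=\{1/(1-\pi):\pi\in\Pi\}$.
3. Put $\hat\tau=F_1-F_0$ and release $\hat\tau^\epsilon=\hat\tau+\mathrm{Lap}(4L/(n\epsilon))$.

**Characterising $\hat\tau^\epsilon$.** In the next theorem, the class enters only through the bias.

**Theorem 8.** For every $\theta>0$ there are $c,C>0$, depending only on $\omega$ and $\theta$, such that the following holds for all $\Pi$, $n$ and $\epsilon$. The statistic $\hat\tau$ has global sensitivity at most $C/n$, and $\hat\tau^\epsilon$ is $\epsilon$-DP. With $\beta_n=Cn^\theta w(\Pi)/n$, every law in $\mathcal P(\Pi)$ satisfies
$$|\mathbb E\hat\tau^\epsilon-\tau|\le\beta_n,\qquad \mathbb E|\hat\tau^\epsilon-\tau|\le\beta_n+\frac C{\sqrt n}+\frac C{n\epsilon}.$$
If $|\tau|\ge2\beta_n$, the sign of $\hat\tau^\epsilon$ is wrong with probability at most $e^{-cn\tau^2}+e^{-cn\epsilon|\tau|}$.

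*Proof.* For bounded $n$, set $\hat\tau=0$ and enlarge $C$. Otherwise, both classes in Algorithm 1 have $w(\mathcal A)\le w(\Pi)/\omega^2$ by the composition rule of Appendix A. Lemma 7 then gives the sensitivity, privacy and bias. The bounded differences inequality gives $\mathbb P(\pm(\hat\tau-\mathbb E\hat\tau)\ge y)\le e^{-cny^2}$. The remaining claims follow from this and the Laplace tail. ∎

**Remark.** Three further properties follow directly.

*Contamination.* An adversary who replaces a fraction $\eta$ of the records moves $\hat\tau$ by at most $C\eta$.

*Misspecification.* If $\pi\notin\Pi$, the bias bound increases by at most $C\inf_{\pi'\in\Pi}\mathbb E|\pi(X)-\pi'(X)|$. Indeed, reassigning treatment according to $\pi'$ preserves $\tau$ and, under a coupling, changes $n\mathbb E|\pi-\pi'|$ records on average. In particular, Theorem 8 covers pointwise limits of $\Pi$.

*Outcome models.* Exchanging $U$ and $V$ makes $a^*$ the outcome regression. Hence Theorem 8 also holds when both outcome regressions lie in a known class and $\pi\in[\omega,1-\omega]$ is arbitrary. The complexity of the outcome class then replaces $w(\Pi)$.

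### 3.3 Optimality

Complexity of $\Pi$ forces error even without privacy. Appendix E proves the following bounds.

**Theorem 9.** There is a universal $c>0$ such that, for all $\Pi$, $n$, $\epsilon$ and $u>0$,
$$\mathcal R_\epsilon(n)\ge c\min\Big\{1,\frac1{n\epsilon}\Big\},\qquad \mathcal R(n)\ge\frac c{\sqrt n},\qquad \mathcal R(n)\ge\frac{c\,u\min\{\mathrm{fat}_u,n\}}{n\log^4(2n)}.$$

Combining Theorems 8 and 9 eliminates the complexity measures and gives our main result.

**Theorem 10.** For every $\theta>0$ there is $C=C(\omega,\theta)$ such that, for every class $\Pi$ and all $n$ and $\epsilon$,
$$c\Big(\mathcal R(n)+\min\Big\{1,\frac1{n\epsilon}\Big\}\Big)\le\mathcal R_\epsilon(n)\le C\Big(n^\theta\max_{k\le n}\sqrt{\frac kn}\,\mathcal R(k)+\frac1{n\epsilon}\Big).$$
In particular, if $\mathcal R(k)\le Ak^{-\gamma}$ for all $k$, then
$$\mathcal R_\epsilon(n)\le C\Big(An^{-\gamma+\theta}+\frac1{n\epsilon}\Big).$$

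*Proof.* The lower bound follows from Theorem 9 and $\mathcal R_\epsilon\ge\mathcal R$.

Let $r$ be the maximum in the upper bound, so that $r\ge c/\sqrt n$. If $\mathrm{fat}_u\ge1$, apply Theorem 9 at sample size $k=\min\{\mathrm{fat}_u,n\}$ to obtain
$$u\sqrt{k/n}\le u_0:=Cr\log^4(2n).$$
For $u>u_0$ this forces $k<n$. Hence $\mathrm{fat}_u\le nu_0^2/u^2$ for all $u>u_0$.

Let $H(u)$ be the logarithm of the $u$-covering number of $\Pi$ in an empirical $L_2$ norm. For classes bounded by one, Mendelson and Vershynin [22] show that $H(u)\le C\,\mathrm{fat}_{cu}\log(2/u)$ for $0<u<1$, with universal constants. For any $u_1>0$, Dudley's inequality bounds the Gaussian width of $\Pi$ on $n$ points by
$$Cnu_1+C\sqrt n\int_{\min\{u_1,1\}}^1\sqrt{H(u)}\,du .$$
Taking $u_1$ to be a large constant multiple of $u_0$ gives $w(\Pi)\le Cnr\log^6(2n)$. Now apply Theorem 8 with $\theta/2$.

For the last claim, Theorem 9 forces $\gamma\le1/2$, so $r\le An^{-\gamma}$. ∎

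## 4 EXAMPLES

Throughout this section, $n\epsilon\ge1$ and $\omega\le1/4$.

**Logistic Models.** Let $\Pi$ consist of all logistic scores on $\mathbb R^d$, trimmed to $[\omega,1-\omega]$, with no bound on covariates or coefficients. Then $\mathrm{fat}_u\le d$ for all $u$, with equality at $u=1/4$. Covering at scale $1/n$ gives $w(\Pi)\le Cd\log(2n)$. For $d\le n$ we obtain
$$c\Big(\frac1{\sqrt n}+\frac{d}{n\log^4(2n)}+\frac1{n\epsilon}\Big)\le\mathcal R_\epsilon(n)\le C\Big(\frac1{\sqrt n}+\frac d{n^{1-\theta}}+\frac1{n\epsilon}\Big).$$
The dimension and the privacy loss never multiply. The same upper bound holds for every class of pseudo-dimension $d$.

Suppose instead that the covariates lie in the unit ball, as in [1], and that the coefficient norm is bounded. The Gaussian width is then $O(\sqrt n)$. The risk is therefore $O(n^{-1/2+\theta}+1/(n\epsilon))$, uniformly over all dimensions.

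**Nonparametric Models.** Suppose that $H(u)=O(u^{-p})$ uniformly over empirical measures. If $p<2$, cover at radius $n^{-1/(2+p)}$ and apply Dudley's inequality in each ball. This gives $w(\Pi)=O(n^{p/(2+p)})$. For small $\theta$ the bias is $o(n^{-1/2})$, and we get the exact rate
$$\mathcal R_\epsilon(n)\asymp\frac1{\sqrt n}+\frac1{n\epsilon}. \tag{4}$$
This includes monotone scores on the line, and Hölder scores of smoothness $s>d/2$ on $[0,1]^d$.

For Hölder balls with $s\le d/2$, we have $w(\Pi)=O(n^{1-s/d}\log n)$ and $\mathrm{fat}_u\gtrsim u^{-d/s}$ for small $u$. The rate is then $n^{-s/d+o(1)}+1/(n\epsilon)$.

**A Model with No Private Propensity Score.** On $\mathbb N$, consider the scores $\pi_z(x)=\frac14+\frac12\mathbf 1\{x\ge z\}$. This class has rate (4). Nevertheless, weighting by a privately released score fails at every sample size.

**Proposition 11.** Let $\epsilon\le0.1$, and let an $\epsilon$-DP algorithm use $n$ records to output $\hat\pi:\mathbb N\to[\frac14,\frac34]$. Let $\tau_{\hat\pi}$ be the population value of IPW with score $\hat\pi$. Some law in this model has $\mathbb E|\tau_{\hat\pi}-\tau|\ge2^{-10}$.

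*Proof.* Take $Y_0=0$, with $Y_1=1$ if $X\ge z$ and $Y_1=-1$ otherwise. Then $\tau_{\hat\pi}-\tau=\mathbb E_X[|\pi_z-\hat\pi|/\hat\pi]$. This is at least a quarter of the error of the classifier $\mathbf 1\{\hat\pi\ge1/2\}$ for the label $\mathbf 1\{X\ge z\}$.

Each record can be simulated from one labelled example. If the claim failed, Markov's inequality would give a $0.1$-DP learner for thresholds on $\mathbb N$, with error at most $1/16$ with probability at least $15/16$. Alon et al. [23] prove that any such learner on $M$ points, proper or not, needs $\Omega(\log^*M)$ examples. Letting $M\to\infty$ gives a contradiction. ∎

## 5 CONCLUSION

For every propensity model with overlap, differential privacy preserves the polynomial rate of ATE estimation and adds only the error $1/(n\epsilon)$ of a randomised trial. This remains true when the model is too rich for root-$n$ estimation, and when its scores cannot be learned privately.

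Our upper bound loses a factor $n^\theta$ in the non-private term, although (4) is free of this loss. The constants grow quickly as $\theta$ decreases, and the estimator searches over all subsets of the data. Whether the loss can be removed, and whether a comparable estimator can be computed efficiently, remain open.

## A A Deviation Bound

Local complexity obeys three rules.

- *Sums:* $w(\mathcal F+\mathcal F')\le w(\mathcal F)+w(\mathcal F')$.
- *Unions:* a union of $M$ classes of complexity at most $W'$ has complexity at most $W'+\log M$.
- *Composition:* applying a $\Lambda$-Lipschitz map, which may depend on the point, multiplies complexity by at most $\max\{1,\Lambda\}$.

The first two follow from Definition 1, and the third from the Sudakov–Fernique inequality. Products of bounded classes are handled by $4gg'=(g+g')^2-(g-g')^2$.

There are at most $(4J)^k$ shapes of formula of length $k$, and $w(\mathcal H)\le2W/\kappa$. Therefore
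$$w(\{g\in\mathcal C:\ell(g)=k\})\le CkW\log n. \tag{5}$$

**Lemma 12.** Let $\mathcal F$ be countable and bounded by $\Lambda$. Let $P_t$ be the empirical law of $t\le n$ independent draws from $P$. For $0<\rho\le1$ and $y>0$, with probability at least $1-2e^{-y}$,
$$|(P_t-P)f|\le\rho Pf^2+C_\Lambda\frac{w(\mathcal F)+y}{\rho t}\quad\text{for all }f\in\mathcal F.$$

*Proof.* We use offset symmetrisation, as in [24]. Put $\tilde f=f+\rho f^2/2$ and $\rho'=\rho/(2(1+\Lambda)^2)$. The map $f\mapsto\tilde f$ is $(1+\Lambda)$-Lipschitz and fixes zero. Hence
$$(P_t-P)f-\rho Pf^2=(P_t-P)\tilde f-\tfrac\rho2(P_t+P)f^2\le(P_t-P)\tilde f-\rho'(P_t+P)\tilde f^2 .$$
Let $Z$ be $t$ times the supremum of the left side. Put $\gamma_0=\mathbb E|\Gamma_1|$, $\beta=\rho'\gamma_0^2$ and $s=2\rho'\gamma_0$. Introduce a ghost sample and random signs $\sigma_i$, and apply the Jensen and Cauchy–Schwarz inequalities. Writing $\tilde f_i$ for the value at the $i$th draw, we get
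$$\mathbb Ee^{\beta Z}\le\mathbb E\exp\Big(2\beta\sup_f\sum_i(\sigma_i\tilde f_i-\rho'\tilde f_i^2)\Big)\le\mathbb E\exp\Big(\sup_f\sum_i\big(s\Gamma_i\tilde f_i-\tfrac12s^2\tilde f_i^2\big)\Big).$$
The second step is Jensen's inequality with $\Gamma_i=\sigma_i|\Gamma_i|$.

Vitale's inequality [25] states that every bounded $A\subset\mathbb R^t$ satisfies
$$\mathbb E\exp\sup_{v\in A}\big(\Gamma^\top v-\tfrac12|v|^2\big)\le\exp\mathbb E\sup_{v\in A}\Gamma^\top v .$$
Condition on the sample, and apply this to each set in a cover from Definition 1 with parameter $2w(\mathcal F)$. Since $s(1+\Lambda)\le1$, summing over the cover gives $\mathbb Ee^{\beta Z}\le e^{4w(\mathcal F)}$. Markov's inequality, applied to $\mathcal F$ and to $-\mathcal F$, finishes the proof. ∎

## B Proof of Lemma 4

Put $r_j=\mathrm{dist}(\mu-m_j,\mathcal K_j)$ and $\rho=n^{-1/J}\le1/4$. Fix a stage $j$, condition on the earlier blocks, and write $u=\mu-m_{j-1}$. The expectation of $Q_t$ is
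$$Q(\nu)=D(\nu)-2\langle u,g_\nu\rangle+\tfrac12\|g_\nu\|^2,\qquad D(\nu)=\mathbb E_{g\sim\nu}\big[\|g\|^2+\lambda_j\ell(g)\big].$$
As in (2), $g_\nu$ converges in $\|\cdot\|$ to a limit $g^*$ along minimising sequences of $Q$.

**The population step.** We show that $u-\frac32g^*\in\mathcal K_j$. Let $Q(\nu)\le\inf Q+\zeta$, and put $z=u-g_\nu/2$. By (3), $|z|\le B_j$.

Fix $f\in\mathcal C$, and let $\nu'$ be the law of $g\oplus_jf$ for $g\sim\nu$. For $0<\beta\le1$, expanding the square gives
$$Q((1-\beta)\nu+\beta\nu')-Q(\nu)=\beta(\mathbb E_{\nu'}-\mathbb E_\nu)\big[\|z-g\|^2+\lambda_j\ell(g)\big]+\tfrac12\beta^2\|g_{\nu'}-g_\nu\|^2 .$$
The left side is at least $-\zeta$. Clipping cannot increase the distance to $z$, and $\ell(g\oplus_jf)\le\ell(g)+\ell(f)$. The coefficient of $\beta$ is therefore at most
$$-\langle z-g_\nu,f\rangle+\tfrac14\|f\|^2+\lambda_j\ell(f).$$
It follows that
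$$\langle u-\tfrac32g_\nu,f\rangle\le\tfrac14\|f\|^2+\lambda_j\ell(f)+\zeta/\beta+C\beta .$$
Letting $\zeta\to0$ and then $\beta\to0$ proves the claim.

**The size of the update.** Write $u=v+e$, with $v\in\mathcal K_{j-1}$ and $\|e\|=r_{j-1}$. Since $\lambda_j=4\lambda_{j-1}$, we have $2\langle v,g_\nu\rangle\le D(\nu)/2$. Also, $2\langle e,g_\nu\rangle\le\frac12\|g_\nu\|^2+2\|e\|^2$. Hence
$$Q(\nu)\ge\tfrac12D(\nu)-2r_{j-1}^2. \tag{6}$$

**The sampling error.** For all $k,k'\ge1$, apply Lemma 12 with $c\rho$ in place of $\rho$ to the classes
$$\{Tg^2-2(U-Tm_{j-1})g:\ell(g)=k\}\quad\text{and}\quad\{Tgg':\ell(g)=k,\ \ell(g')=k'\}.$$
Use confidence parameters $y+k$ and $y+k+k'$, respectively. Both kinds of function have second moment at most $C\|g\|^2$, and (5) controls their complexities. Note that $g_\nu^2=\mathbb E_{\nu\otimes\nu}[gg']$. A union bound shows that, with probability at least $1-Ce^{-y}$, every $\nu$ satisfies
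$$|Q_t(\nu)-Q(\nu)|\le\rho\,\mathbb E_\nu\|g\|^2+\frac{C(W\log n\cdot\mathbb E_\nu\ell(g)+y)}{\rho b}.$$
For large $n$, $CW\log n/(\rho b)\le\rho\lambda_j$. Integrating the tail, we obtain a variable $\Xi\ge0$ with $\mathbb E\Xi\le C\lambda$ and
$$|Q_t(\nu)-Q(\nu)|\le\rho D(\nu)+\Xi\quad\text{for all }\nu. \tag{7}$$

Both objectives equal $\lambda_j$ at the point mass on zero. By (6) and (7), minimising sequences of either objective eventually have $D(\nu)\le C(r_{j-1}^2+\lambda+\Xi)$. Fix a $\zeta$-minimiser $\nu^*$ of $Q$, with $\zeta\le\lambda$. Then (2) and (7) give
$$\|\hat g-g_{\nu^*}\|_t^2\le C(\rho r_{j-1}^2+\lambda+\Xi).$$

**New covariate values.** The fit $\hat g$ is symmetric in records $b+1,\dots,t$. When $T_t=1$, its value at $X_t$ is $\hat g_t(X_t)$. The function $\hat g_t$ depends only on records before $t$. Exchangeability therefore gives
$$\mathbb E\|\hat g_t-g_{\nu^*}\|^2=\mathbb E\big[T_t(\hat g-g_{\nu^*})^2(X_t)\big]\le\frac t{t-b}\,\mathbb E\|\hat g-g_{\nu^*}\|_t^2\le C(\rho r_{j-1}^2+\lambda).$$
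Let $\zeta\to0$ and average over $t$. Since $u-\frac32g^*\in\mathcal K_j$, we obtain $\mathbb Er_j^2\le C(\rho\,\mathbb Er_{j-1}^2+\lambda)$.

Finally, $0\in\mathcal K_0$, so $r_0\le1/\omega$. Iterating gives $\mathbb Er_J^2\le C(\rho^J+\lambda)\le C\lambda$. ∎

## C Proof of Lemma 5

Fix $S$ of size $s\ge1$, and fix $y>0$. We show that, conditionally on the blocks before $j$, with probability at least $1-3e^{-y}$,
$$\|m_j-m_j^S\|^2\le C\Big(\|m_{j-1}-m_{j-1}^S\|^2+\frac{s+y}b\Big). \tag{8}$$
The lemma follows by iterating over $j$, taking $y=4s\log n$, and summing over the at most $n^s$ sets of each size. If $s>b/2$, boundedness gives (8), so assume $s\le b/2$.

**Stability on the sample.** Let $\hat g$ and $\hat g^S$ be the limiting fits for $Q_t$ and $Q_t^S$. Put
$$\Sigma_t=\sum_{i\le t,\ i\notin S}T_i(\hat g-\hat g^S)^2(X_i),\qquad M=\sum_{i\le b}T_i(m_{j-1}-m_{j-1}^S)^2(X_i).$$
In $Q_t-Q_t^S$ the penalties cancel, and each erased record contributes at most $C/b$ in absolute value. The only other terms are $(2/b)T_i(m_{j-1}-m_{j-1}^S)(X_i)g_\nu(X_i)$, for unerased $i\le b$.

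Let $\nu$ and $\nu'$ run through minimising sequences for $Q_t$ and $Q_t^S$. By (2) and Cauchy–Schwarz,
$$\frac{\Sigma_t}{2t}\le(Q_t-Q_t^S)(\nu')-(Q_t-Q_t^S)(\nu)+o(1)\le\frac{Cs}b+\frac2b\sqrt{M\Sigma_t}+o(1).$$
Thus $\Sigma_t\le C(s+M)$ on every dataset.

**Stability at new covariate values.** We adapt the argument of [17]. For $2b<t\le3b$ with $t\notin S$, put
$$\xi_t=T_t(\hat g_t-\hat g_t^S)^2(X_t)\in[0,\Lambda],\qquad \Lambda=4B^2.$$
Sums over $t$ below range over these indices.

Let $\mathcal G_t$ be generated by the earlier blocks, the first $b$ records, the records in $S$, the records after $t$, and the unordered collection of the remaining records. These $\sigma$-fields decrease in $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. The unordered collection has at least $b/2$ members, and both fits are symmetric in them. Hence
$$\mathbb E[\xi_t\mid\mathcal G_t]\le2\Sigma_t/b\le C(s+M)/b .$$
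Use $e^x\le1+2x$ on $[0,1]$ and condition successively. With probability at least $1-e^{-y}$,
$$\sum_t\xi_t\le C(s+M)+\Lambda y .$$

In the forward direction, the mean of $\xi_t$ given the records before $t$ is $\|\hat g_t-\hat g_t^S\|^2$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we find that, with probability at least $1-e^{-y}$,
$$\sum_t\|\hat g_t-\hat g_t^S\|^2\le2\sum_t\xi_t+2\Lambda y .$$

Lastly, Chernoff's bound gives $M\le2b\|m_{j-1}-m_{j-1}^S\|^2+\Lambda y$ with probability at least $1-e^{-y}$. Each omitted index $t\in S$ has $\|\hat g_t-\hat g_t^S\|^2\le\Lambda$. Combining these bounds with convexity of the squared norm proves (8). ∎

## D Proof of Lemma 6

Erasing an evaluation record changes the objective defining $G$ by at most $C/n$, uniformly in $a$ and $h$. It therefore suffices to consider sets $S$ of training records.

Let $m_{(q)}$ be the surrogate of group $q$. Let $S_q$ be the part of $S$ in that group, with $s_q=|S_q|$ and $s=\sum_qs_q$. Put $r=\mathrm{dist}(\mu-m,\mathcal K_J)$. Lemma 4 and convexity give $\mathbb Er^2\le C\lambda$.

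Condition on training data for which Lemma 5 holds in every group. Then
$$\|m-m^S\|^2\le\frac1N\sum_q\frac{Cs_q\log n}b\le\frac{Cs\log n}n. \tag{9}$$
All union bounds below are over pairs $(q,S_q)$, one group at a time. Their total failure probability is at most $C/n$.

**The oracle term.** The variable $V-Ta^*(X)$ has conditional mean zero given $X$. Apply Bernstein's inequality with confidence parameter $4s_q\log n$. For all $q$ and $S_q$,
$$\big|P_E[(V-Ta^*)(m_{(q)}^S-m_{(q)})]\big|\le Cs_q\log n\Big(\frac1{\sqrt{bn}}+\frac1n\Big)\le\frac{Cs_q\sqrt N\log n}n .$$
Averaging over $q$ and using $N\ge\log^2n$ gives
$$|P_E\phi(a^*,m^S)-\tilde\psi|\le Cs/n. \tag{10}$$

**A lower bound on $G$.** Choose $a=a^*$. The objective then equals $P_E\phi(a^*,m^S)+P_Ef_h$, where $f_h=(V-Ta^*)h+\kappa Th^2/2$. Here $Pf_h=\kappa\|h\|^2/2$ and $Pf_h^2\le C\|h\|^2$. Lemma 12, with $\rho=c\kappa$ and $y=\log n$, gives $\inf_hP_Ef_h\ge-CW\log^2n/n$. Hence
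$$G(\mathcal D^S)\ge P_E\phi(a^*,m^S)-C\lambda. \tag{11}$$

**An upper bound on $G$.** Given $a$, put $\delta=a-a^*$ and choose $h=[\delta/\kappa]_B\in\mathcal H$. Then $|\delta|\le|h|$. The objective equals $P_E\phi(a^*,m^S)+N^{-1}\sum_qP_Ef_{a,q}$, where
$$f_{a,q}=(V-Ta^*)h+\delta(U-Tm_{(q)}^S)-T\delta h+\tfrac\kappa2Th^2 .$$
This is a $(C/\kappa)$-Lipschitz function of $a(X)$, and $|f_{a,q}|\le C|h|$. Apply Lemma 12 with $\rho=c\kappa$ and $y=4(s_q+1)\log n$. For all $q$, $S_q$ and $a$,
$$P_Ef_{a,q}\le Pf_{a,q}+\frac\kappa8\|h\|^2+\frac{C(W+s_q)\log^2n}n. \tag{12}$$
The average of the last term over $q$ is at most $C\lambda+Cs/n$.

Put $u=\mu-m^S$, so that $|u|\le B$ by (3). Write $\delta=\kappa h+z$. By the definition of clipping, $zh=B|z|$, and so $z(u-h)\le0$ pointwise. Therefore
$$\frac1N\sum_qPf_{a,q}=\langle\delta,u-h\rangle+\tfrac\kappa2\|h\|^2\le\kappa\big(\langle h,u\rangle-\tfrac12\|h\|^2\big). \tag{13}$$
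Decompose $u=v+e$, with $v\in\mathcal K_J$ and $\|e\|\le r+\|m-m^S\|$. Since $\ell(h)=1$,
$$\langle h,u\rangle\le\tfrac14\|h\|^2+\lambda_J+\tfrac18\|h\|^2+2\|e\|^2 .$$
Substitute this into (13) and combine with (12). The terms in $\|h\|^2$ cancel. By (9) and $\kappa=1/\log n$, we also have $2\kappa\|e\|^2\le4r^2+Cs/n$. Taking the supremum over $a$ gives
$$G(\mathcal D^S)\le P_E\phi(a^*,m^S)+C\lambda+4r^2+Cs/n. \tag{14}$$
Inequalities (10), (11) and (14) prove the lemma, with $\alpha=C\lambda+4r^2$. ∎

## E Proof of Theorem 9

**The first two bounds.** Make $X$ constant and fix a score in $\Pi$. Let $Y_0=0$, and let $Y_1\in\{\pm1\}$ have mean $\Delta$ or $-\Delta$, where $\Delta\le1/2$.

The two sample laws are within $C\Delta\sqrt n$ in total variation. They can also be coupled to differ in at most $n\Delta$ records on average. Under $\epsilon$-DP, neighbouring inputs give output laws within $\epsilon$, so the two output laws are within $\epsilon n\Delta$. Le Cam's two-point method gives both bounds.

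For the third bound, put $k_0=\min\{\mathrm{fat}_u,n\}$. We may assume that
$$uk_0\ge C_0\sqrt n\log^4(2n) \tag{15}$$
for a large universal $C_0$, since otherwise the second bound suffices. Then $n$ is large, $u\ge n^{-1/2}$ and $k_0\ge\sqrt n$.

**Extracting a cube.** We adapt the counting argument of [26]. Choose one score for each sign pattern on $k_0$ shattered points, and round its values down to multiples of $n^{-2}$.

A *cube* is a set of coordinates, each equipped with two grid values $v_i<v_i'$ satisfying $v_i'-v_i\ge u$. A family of vectors *contains* the cube if it realises every choice of these values. Let $I(\mathcal F)$ count the cubes contained in a subfamily $\mathcal F$, including the empty cube.

If $|\mathcal F|\ge2$, some coordinate takes each sign with frequency at least $1/(2k_0)$. Otherwise, more than half of $\mathcal F$ would share the majority sign pattern. At that coordinate, fix the most common rounded value for each sign. This gives subfamilies $\mathcal F_\pm$ of size at least $|\mathcal F|/(2n^3)$, whose values there differ by at least $2u-n^{-2}\ge u$.

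A cube contained in either subfamily is contained in $\mathcal F$ and does not use this coordinate. A cube contained in both can also be extended by it. Thus $I(\mathcal F)\ge I(\mathcal F_+)+I(\mathcal F_-)$, and induction gives
$$I(\mathcal F)\ge|\mathcal F|^{1/\log_2(2n^3)}.$$
There are at most $n^{6r}$ cubes with at most $r$ coordinates. The full family, of size $2^{k_0}$, therefore contains a cube with coordinates $0,1,\dots,k$, where $ck_0/\log^2n\le k\le n$.

Each vertex is within $n^{-2}$ of a member of $\Pi$ at these points. Replacing the vertex by that member preserves $\tau$ and changes the sample law by at most $1/n$ in total variation. We may thus use vertices as propensity scores.

**Matching moments.** The method follows [12, 27]. Put $K=\lceil\log n\rceil$ and
$$p_l=(-1)^{l+1}\binom{2K}{K+l}\Big/\binom{2K}K,\qquad l=1,\dots,K.$$
Then $|p_l|\le1$. The $2K$th finite difference annihilates polynomials of lower degree. Hence $\sum_lp_l=1/2$, and $\sum_lp_ll^{2r}=0$ for $1\le r<K$.

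For $1\le i\le k$, define a signed measure on pairs $(\Lambda,\pi)$ by
$$\sigma_i=\frac14\sum_{l=1}^K\frac{p_l}{l^2}\,\delta_{l^2/K^2}\otimes\big(v_i'\delta_{v_i}-v_i\delta_{v_i'}\big),$$
where $\delta$ denotes a point mass. The measure $|\sigma_i|$ has mass less than one, and
$$\int\Lambda\,d\sigma_i\ge\frac u{8K^2},\qquad\int\Lambda\pi\,d\sigma_i=0,\qquad\int\Lambda^rf(\pi)\,d\sigma_i=0 \tag{16}$$
for every function $f$ and $2\le r\le K$.

Independently for each $i$, draw $(\Lambda_i,\pi_i)$ from $|\sigma_i|$, and let $y_i$ be the sign of $\sigma_i$ at that atom. With the remaining probability, set $(\Lambda_i,\pi_i,y_i)=(0,v_i,1)$. Put $(\Lambda_0,\pi_0,y_0)=(2n,v_0,0)$.

Give point $i$ probability proportional to $\Lambda_i$, propensity $\pi_i$, and outcomes $Y_0=0$ and $Y_1=y_i$. This defines the first prior. The second prior negates every $y_i$.

Under the first prior, $\tau=\sum_i\Lambda_iy_i/\sum_i\Lambda_i$. The denominator lies in $[2n,3n]$. The numerator has mean at least $uk/(8K^2)$ and variance at most $n$. By (15) and Chebyshev's inequality,
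$$\tau\ge\Delta:=\frac{uk}{48K^2n}$$
with probability at least $0.9$. Under the second prior, $\tau\le-\Delta$ with the same probability.

**Indistinguishability.** Give the statistician a Poisson number of records with mean $\sum_i\Lambda_i$. This number is at least $n$ with probability $1-o(1)$, so any $n$-sample estimator can be simulated.

The observations at different points are now independent. At point $i$, the treated and control counts are Poisson with means $\Lambda_i\pi_i$ and $\Lambda_i(1-\pi_i)$. The two priors agree on events with no treated unit. For $j\ge1$ treated units, $l$ controls and a specified sign of $y_i$, the probabilities differ by
$$\pm\int e^{-\Lambda}\frac{(\Lambda\pi)^j(\Lambda(1-\pi))^l}{j!\,l!}\,d\sigma_i .$$
Expand $e^{-\Lambda}$ as a power series. By (16), all terms of total degree at most $K$ in $\Lambda$ vanish. Since $\Lambda\le1$, the total variation distance at this point is at most $\sum_{r>K}2^r/r!\le n^{-2}$.

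The two mixtures are therefore within $1/n$ in total variation. Testing between them by the sign of an estimator gives
$$\mathcal R(n)\ge c\Delta\ge\frac{c\,uk_0}{n\log^4(2n)}.\qquad∎$$
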